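# How far can the plug-in estimator of Zolotarev metrics be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the stop-loss and Zolotarev distances of order $r$ in $L^p$, $1\le p<\infty$, from two independent samples of $n$ nonnegative observations. For every tail envelope $S$ with $\int t^{rp}S^p\,dt<\infty$, we find the minimax error in probability over the laws whose tails lie below $S$, up to constants independent of $S$. One estimator, which does not use $S$, attains it. As a consequence, uniform $\sqrt n$-consistency is possible exactly under an Orlicz condition, strictly weaker than the Lorentz condition for the convergence of the integrated empirical process. The largest gain over the plug-in estimator on these classes has order $(\log n)^{1/(2p)}$ if $p$ is an even integer, and $\sqrt{\log\log n}$ otherwise. For $p=1$, the Orlicz condition is necessary even for $\sqrt n$-consistency at each fixed pair of laws in the class.

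*Keywords:* heavy tails; integrated empirical process; Lorentz spaces; minimax lower bound; Orlicz spaces; stop-loss distance; Zolotarev metric

## 1. Introduction

A central limit theorem in a Banach space gives the rate $n^{-1/2}$ for the empirical estimator of the associated distance. When the theorem fails, it does not follow that the distance is hard to estimate, because a norm may be more accessible than the vector itself. We determine the size of this gap for the distances generated by integrated distribution functions.

Fix $r\ge0$ and $1\le p<\infty$, and put $s:=r+1/p$. Let $X$ and $Y$ be nonnegative random variables (atoms at zero are allowed) with distribution functions $F$ and $G$. We observe independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, with empirical distribution functions $\mathbb F_n$ and $\mathbb G_n$. The quantity to be estimated is
$$
d(F,G):=\Big(\int_0^\infty|\mathrm E\varphi_t(Y)-\mathrm E\varphi_t(X)|^p\,dt\Big)^{1/p},\qquad \varphi_t(x):=\frac{(x-t)^r\,1_{\{x>t\}}}{\Gamma(r+1)}.
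$$
This is the stop-loss distance on the half-line. If $r\in\mathbb N$ and the first $r$ moments agree, it is the Zolotarev metric $\zeta_{r,p}$ (see [3, Section 5]). For $r=0$ it includes the Kantorovich and Cramér distances.

For $r\ge1$, Cárcamo [3, Theorem 1] showed that the $r$-fold integrated empirical process of a variable with survival function $S$ converges in $L^p$ if and only if
$$
\int_0^\infty\big(t^s\sqrt{S(t)}\big)^p\,\frac{dt}t<\infty. \tag{1}
$$
This is membership of the Lorentz space $\mathcal L^{2s,pr+1}$. Under (1) for both samples, he obtained the limit law, at rate $\sqrt n$, of the plug-in estimator $d(\mathbb F_n,\mathbb G_n)$.

To see what other estimators can do, we work on the class $\mathcal M(S)$ of laws with $1-F\le S$ on $(0,\infty)$. We call $S$ an *envelope* if it is a survival function with $0<\int_0^\infty t^{rp}S^p\,dt<\infty$. This makes $d$ finite on the class, and no regularity of $S$ is assumed. Let $\ell(u):=\log(e+1/u)$, $\Phi(0):=0$ and
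$$
\Phi(u):=\begin{cases}u^p(u\wedge1)^p,& p\in2\mathbb N,\\ u^p\,\ell(u)^{-p/2},& p\notin2\mathbb N.\end{cases}
$$
Our conclusions are the following.

1. *The threshold.* Some estimator is uniformly $\sqrt n$-consistent on $\mathcal M(S)$ if and only if
$$
\int_0^\infty\Phi\big(t^s\sqrt{S(t)}\big)\,\frac{dt}t<\infty. \tag{2}
$$
For even $p$, this doubles the second Lorentz index in (1). For all other $p$, that index cannot be raised, although (2) is still weaker than (1).

2. *The rate.* On both sides of the threshold, the minimax error in probability has the order of an explicit functional $\rho_n(S)$, defined in (4). It is attained without knowledge of $S$.

3. *The gain.* The worst-case error of the plug-in estimator exceeds the minimax error by a factor of order at most $(\log n)^{1/(2p)}$ for even $p$, and $\sqrt{\log\log n}$ otherwise. Both bounds are attained.

For $r=0$ and $p=1$, condition (1) is due to del Barrio *et al.* [5], and Bobkov and Ledoux [1] gave two-sided bounds for the error of the empirical measure. The closest minimax result that we know is that of Tran [12], on sliced Wasserstein costs over moment balls. There the plug-in estimator is shown to be optimal away from a critical moment order, at which a logarithmic gap remains. Kato and Wang [8] treat transport distances between compactly supported laws, up to logarithms.

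Our methods descend from the estimation of norms in Gaussian noise. The distinction between even and other exponents, unbiased estimation of a smooth approximant, and priors with matching moments all appear in Lepski *et al.* [10]. They were developed by Cai and Low [2], Collier *et al.* [4] and Han *et al.* [6], and for discrete distributions by Jiao *et al.* [7]. Here the coordinates are the dyadic scales of the tail. They are dependent, their variances are unknown and unequal, and only low moments are available.

Section 2 collects the tools. The lower and upper bounds (Theorems 1 and 2) are proved in Section 3. Section 4 compares them with the plug-in estimator (Theorem 3), and Section 5 derives the threshold (Theorem 4). Section 6 comments on the scope of the results.

## 2. Definitions and auxiliary results

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and $p$ unless a subscript says otherwise. We write $\|\cdot\|_p$ for the norm of $L^p([0,\infty),dt)$, and put $I_k:=[2^k,2^{k+1})$ and $\eta:=1/(2p)$. Laws are identified with their distribution functions. Estimators may be randomized.

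For $g\ge0$, let
$$
|g|_p:=\Big(\int_0^\infty g^p\,\frac{dt}t\Big)^{1/p},\qquad |g|_\Phi:=\inf\Big\{\lambda>0:\int_0^\infty\Phi(g/\lambda)\,\frac{dt}t\le1\Big\}.
$$
For nonnegative sequences indexed by $\mathbb Z$, we use the same symbols with sums in place of integrals. The ratio $\Phi(u)/u^p$ is nondecreasing and at most 1, and $\Phi(2u)\le4^p\Phi(u)$. Hence $|g|_\Phi\le|g|_p$, and for $B\ge1$,
$$
\int\Phi(g/\lambda)\,\frac{dt}t\le B\quad\Longrightarrow\quad|g|_\Phi\le B^{1/p}\lambda. \tag{3}
$$
It also follows that $|g|_\Phi<\infty$ if and only if $\int\Phi(g)\,dt/t<\infty$. The same facts hold for sequences, which in addition satisfy $\sup_ka_k\le C|a|_\Phi$.

Put $\omega_n(u):=u\wedge\sqrt{u/n}$ and
$$
\alpha_n(t):=t^s\omega_n(S(t)),\qquad\beta_n(t):=t^s\big(S(t)\wedge n^{-1}\big).
$$
The minimax and plug-in rates will be, respectively,
$$
\rho_n(S):=|\alpha_n|_\Phi+|\beta_n|_p,\qquad\sigma_n(S):=|\alpha_n|_p. \tag{4}
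$$

**Lemma 1.** *Let $|\cdot|$ be either $|\cdot|_p$ or $|\cdot|_\Phi$.*

(i) *The sequence $a^\sharp_k:=\sup_l2^{-\eta|k-l|}a_l$ satisfies $|a^\sharp|\le C|a|$.*

(ii) *If $t^{-s}g(t)$ is nonincreasing, then $|g|\asymp|(g(2^k))_k|$.*

**Proof.** We have $\Phi(a_k^\sharp/\lambda)\le\sum_l2^{-p\eta|k-l|}\Phi(a_l/\lambda)$, and $2^{-s}g(2^{k+1})\le g\le2^sg(2^k)$ on $I_k$. Apply (3). The same argument works with $u^p$ in place of $\Phi$. □

We also need Hardy's inequality in the form
$$
d(F,G)\le C\,\|t^r(F-G)\|_p. \tag{5}
$$
It is trivial for $r=0$. For $r>0$, it follows from Minkowski's inequality and
$$
\mathrm E\varphi_t(X)=\frac1{\Gamma(r)}\int_1^\infty(y-1)^{r-1}t^r(1-F(ty))\,dy,
$$
because $\int_1^\infty(y-1)^{r-1}y^{-s}dy<\infty$.

**Lemma 2.** *Let $\hat V$ be the empirical survival function of $m$ independent variables with survival function $V$, and let $M\ge1$. With probability at least $1-9/M$, the inequalities $\hat V\le MV$ and $V\le4\hat V+M/m$ hold everywhere.*

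**Proof.** Represent $\hat V$ as $\mathbb U_m\circ V$, where $\mathbb U_m(u)$ is the proportion of $m$ uniform variables below $u$. Daniels' identity $\mathrm P(\sup_u\mathbb U_m(u)/u>M)=1/M$ (see [11]) handles the first inequality. At $u_j=2^jM/m\le1$, $j\ge0$, Chebyshev's inequality gives $\mathrm P(\mathbb U_m(u_j)<u_j/2)\le4\cdot2^{-j}/M$. Sum over $j$ and use monotonicity. □

The next lemma supplies the priors. Their $p$th moments must be comparable to the difference between them, or the separation would be lost on taking $p$th roots. Priors with this kind of constraint are used in [6]. We give an explicit construction.

**Lemma 3.** *There are probability measures $\pi_0,\pi_1$ such that*
$$
\pi_i(\{0\})\ge\tfrac12,\qquad\int|x|^{2p}d\pi_i\le1,\qquad\int|x|^p\,d(\pi_1-\pi_0)\ge c_0,
$$
*where $c_0\in(0,1]$ depends only on $p$, and with the following further property.*

(i) *If $p\in2\mathbb N$, they are supported on $[-1,1]$ and their moments agree up to order $p-1$.*

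(ii) *If $p\notin2\mathbb N$, then for any prescribed $K\in\mathbb N$ they can be chosen on $[-K,K]$ with moments agreeing up to order $K$.*

**Proof.** It suffices to find a signed measure $\mu$ on the stated interval that annihilates polynomials up to the stated degree, with $\int(1+|x|^{2p})\,d|\mu|\le C$ and $|\int|x|^pd\mu|\ge c$. We then take the two parts of $\pm\mu/(2C)$ and complete each with mass at zero. In case (i), a finite difference of order $p$ will do.

In case (ii), let $T_K$ be the Chebyshev polynomial and write
$$
Q(y):=T_K(1-2y/K^2)=\prod_{j=1}^K(1-y/y_j),\qquad y_j=K^2\sin^2\frac{(2j-1)\pi}{4K}.
$$
We have $y_j\ge(2j-1)^2/4$, so $\sum1/y_j<5$. Also,
$$
|Q'(y_j)|=\frac2{K\sin((2j-1)\pi/(2K))}\ge\frac1{2j}.
$$
Put $m=\lceil p\rceil+2$ and
$$
P(y):=Q(y)\prod_{i=1}^m\Big(y-\frac i{8m}\Big),\qquad\mu:=\sum_{P(y)=0}\frac{\delta_{\sqrt y}+\delta_{-\sqrt y}}{2P'(y)}.
$$
Odd moments of $\mu$ vanish by symmetry. The required even ones vanish because $\sum_{P(y)=0}y^i/P'(y)=0$ for $i\le\deg P-2$.

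Since $Q\ge3/8$ on $[0,1/8]$, we have $|P'|\ge c$ at the added zeros. At the other zeros, $|P'(y_j)|\ge(y_j/2)^m/(2j)$. Therefore $\int(1+|x|^{2p})\,d|\mu|\le C\sum j^{-3}$.

Finally, integrate $z^{p/2}/P(z)$ over a keyhole contour around the negative axis. As $\deg P>p/2+1$ and $P(-u)$ has constant sign for $u\ge0$,
$$
\Big|\int|x|^pd\mu\Big|=\frac{|\sin(\pi p/2)|}\pi\int_0^\infty\frac{u^{p/2}}{|P(-u)|}\,du.
$$
This is at least $c$, because $|P(-u)|\le2^me^5$ on $[0,1]$. □

The last two lemmas are standard tools for the upper bound.

**Lemma 4.** *There is an entire function $f$, real on $\mathbb R$, such that*
$$
|f(x)-|x|^p|\le C,\qquad|f^{(j)}(x)|\le C(1+|x|)^{(p-j)_+}\qquad(x\in\mathbb R,\ j\ge0).
$$
*For even $p$, we take $f(x)=x^p$.*

**Proof.** Let $g=|\cdot|^p$ and $f=g*\chi$, where $\hat\chi$ is smooth, real, even, supported on $[-1/2,1/2]$ and equal to 1 near zero. For $k=\lceil p\rceil-1$, the function $g^{(k)}$ is Hölder with exponent $p-k\in(0,1]$. Taylor's formula and the vanishing moments of $\chi$ give the first bound. For $j\le k$, use $f^{(j)}=g^{(j)}*\chi$. For $j>k$, use
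$$
f^{(j)}(x)=\int\big(g^{(k)}(x-y)-g^{(k)}(x)\big)\chi^{(j-k)}(y)\,dy.
$$
Here $|\chi^{(i)}(y)|\le C(1+|y|)^{-3}$ uniformly in $i$, since $u^i\hat\chi(u)$ and its first three derivatives are uniformly bounded. The resulting bounds also show that $f$ is entire. □

Given the points $(x_i)$ of a Poisson process with finite intensity measure $\Lambda$, and a bounded function $z$, define
$$
U(f,z):=\sum_Ef^{(\#E)}(0)\prod_{i\in E}z(x_i),
$$
where $E$ runs over all subsets of the indices. The next formula is a case of the Fock space covariance identity [9, Chapter 18].

**Lemma 5.** *Let $f,g$ be entire, with $|f^{(j)}(0)|+|g^{(j)}(0)|\le B^{j+1}$ for some $B$. For bounded $z,z'$, put $\theta=\int z\,d\Lambda$, $\theta'=\int z'd\Lambda$ and $v=\int zz'd\Lambda$. Then*
$$
\mathrm EU(f,z)=f(\theta),\qquad\operatorname{Cov}\big(U(f,z),U(g,z')\big)=\sum_{j\ge1}f^{(j)}(\theta)g^{(j)}(\theta')\frac{v^j}{j!}.
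$$

**Proof.** Start from
$$
\mathrm E\prod_i(1+az(x_i))(1+bz'(x_i))=\exp(a\theta+b\theta'+abv).
$$
Multiply the coefficient of $a^kb^l$ by $f^{(k)}(0)g^{(l)}(0)$ and sum. This gives the mixed moment, and $g=1$ gives the mean. The same identity with $|z|,|z'|$ and $a=b=B$ justifies the summation. □

## 3. Minimax estimation of stop-loss distances

Let $\mathcal Z(S)$ be the set of pairs $F,G\in\mathcal M(S)$, with the added requirement, when $r\in\mathbb N$, that their first $r$ moments agree. Lower bounds are proved on $\mathcal Z(S)$, so that they apply to $\zeta_{r,p}$. Upper bounds hold for all pairs in $\mathcal M(S)$.

### 3.1. The lower bound

We first embed a rectangle of $\ell^p$ isometrically in a set of laws. Let $\mathcal I^bh(t):=\Gamma(b)^{-1}\int_t^\infty(x-t)^{b-1}h(x)\,dx$, with $\mathcal I^0$ the identity. Take a nonzero $\psi\in C_c^\infty((1/2,1))$, put $j=\lceil r\rceil+1$, and set
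$$
g:=(-1)^j\mathcal I^{j-r-1}\psi^{(j)},\qquad\nu:=g\,1_{(0,1)}dx-\Big(\int_0^1g\Big)\delta_0.
$$
The semigroup property gives $\int\varphi_t\,d\nu=\mathcal I^{r+1}g(t)=\psi(t)$ for $t\ge0$. If $r$ is an integer, the moments of $\nu$ vanish up to order $r$. Normalize $\psi$ so that $\nu^+$ and $\nu^-$ have mass $1/2$, and let $\nu_k$ be the image of $\nu$ under $x\mapsto2^kx$.

Call $(q_k)_{k\in\mathbb Z}$ *lacunary* if its nonzero terms are distinct members of $\{1/2,1/4,\dots\}$ and $|(2^{ks}q_k)|_p<\infty$. For such a sequence, a fixed law $Q$ and $\theta\in[-1,1]^{\mathbb Z}$, define
$$
F_\theta:=\Big(1-\sum_kq_k\Big)Q+\sum_kq_k(|\nu_k|+\theta_k\nu_k),\qquad\mathcal N(\theta):=|(2^{ks}q_k|\theta_k|)|_p. \tag{6}
$$
The functions $t\mapsto\int\varphi_t\,d\nu_k=2^{kr}\psi(2^{-k}t)$ have disjoint supports. Hence
$$
d(F_\theta,F_0)=\|\psi\|_p\,\mathcal N(\theta). \tag{7}
$$

**Proposition 1.** *Let $q$ be lacunary, $a_k:=2^{ks}\omega_n(q_k)$ and $a'_k:=2^{ks}(q_k\wedge n^{-1})$. For every estimator $T$ based on $n$ observations from $F_\theta$, there is $\theta$ such that*
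$$
\mathrm P_\theta\big(|T-\mathcal N(\theta)|\ge c(|a|_\Phi+|a'|_p)\big)\ge1/4.
$$

**Proof.** Assume $q\ne0$. Call an error level $b$ *unavoidable* if every $T$ satisfies $\mathrm P_\theta(|T-\mathcal N(\theta)|\ge b)\ge1/4$ for some $\theta$.

*Step 1: two-point bounds.* By convexity, $\chi^2(F_\theta,F_0)\le\sum q_k\theta_k^2$. If $n\sum q_k\theta_k^2\le1/2$, the two sample laws are therefore within $1/2$ in total variation, and $\mathcal N(\theta)/2$ is unavoidable.

Apply this first with a single nonzero coordinate $\theta_k=\frac12(1\wedge(nq_k)^{-1/2})$. Apply it next with $\theta_k=\frac121_{\{nq_k<1\}}$, noting that $\sum_{nq_k<1}nq_k\le2$. We find that $a^*/4$ is unavoidable, where
$$
a^*:=\max_ka_k\vee\Big(\sum_{nq_k<1}a_k^p\Big)^{1/p}.
$$
There are finitely many $k$ with $nq_k\ge1$, and for them $a_k'=2^{ks}/n\le a_k$. Summing a geometric series gives $|a'|_p\le Ca^*$.

Put $R_0:=90/c_0^2$ and $\lambda:=(R_0+5)^{-1/p}|a|_\Phi$. If $a^*\ge\lambda$, we are done. We assume $a^*<\lambda$ and prove that $c\lambda$ is unavoidable.

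*Step 2: selection of scales.* For $q_k>0$, put $x_k:=a_k/\lambda<1$ and $L_k:=\ell(x_k)$. By (3), $\sum\Phi(x_k)\ge R_0+5$. The indices with $nq_k<1$ contribute at most 1 to this sum. If $1\le nq_k<L_k$, then $x_k\le4e^{-nq_k}$. By lacunarity, these indices contribute at most $4\sum_{j\ge0}e^{-2^j}<3$.

Each term is at most 1, so there is a finite set $J$ with
$$
nq_k\ge L_k\quad(k\in J),\qquad R:=\sum_{k\in J}\Phi(x_k)\in[R_0,R_0+1].
$$

*Step 3: two priors.* Let $u_k:=x_k$ for even $p$, and $u_k:=L_k^{-1/2}$ otherwise. In both cases $(x_ku_k)^p=\Phi(x_k)$. Under prior $i\in\{0,1\}$, draw independent $\xi_k$, $k\in J$, from the measures $\pi_i$ of Lemma 3, with $K=\lceil L_k\rceil\le2L_k$ in case (ii). For a constant $\gamma\le1/2$ chosen below, set
$$
\theta_k:=\frac{\gamma u_k\xi_k}{\sqrt{nq_k}}\quad(k\in J),\qquad\theta_k:=0\quad(k\notin J).
$$
Step 2 ensures that $|\theta_k|\le1$. Moreover,
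$$
\mathcal N(\theta)=\gamma\lambda V^{1/p},\qquad V:=\sum_{k\in J}\Phi(x_k)|\xi_k|^p.
$$
We have $\mathrm E_0V\le R$, $\mathrm E_1V-\mathrm E_0V\ge c_0R$ and $\operatorname{Var}_iV\le R$. Under either prior, $|V-\mathrm E_iV|\le c_0R/3$ with probability at least $9/10$. Consequently, there are numbers $y$ and $b\ge c\gamma\lambda$ with
$$
\mathrm P_0(\mathcal N\le y-b)\ge9/10,\qquad\mathrm P_1(\mathcal N\ge y+b)\ge9/10. \tag{8}
$$

*Step 4: the priors cannot be distinguished.* Consider independent Poisson counts $N_k^\pm$, $k\in J$, with means $10nq_k(1\pm\theta_k)$. From these counts one can simulate a Poisson process of intensity $20nF_\theta$, without knowing $(\theta_k)_{k\in J}$. It yields $n$ independent observations except with probability at most $20n/(19n)^2<1/10$.

The likelihood ratio of the $k$th pair with respect to $\theta_k=0$ is $(1+\theta_k)^{N_k^+}(1-\theta_k)^{N_k^-}$. Under $\theta_k=0$, the product of two such ratios has mean $\exp(20nq_k\theta_k\theta_k')$. The atom of $\pi_0$ at zero makes its mixture density at least $1/2$. Thus the $\chi^2$ divergence between the two mixtures for this pair satisfies
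$$
\chi_k^2\le2\sum_{j\ge0}\frac{(20\gamma^2u_k^2)^j}{j!}\Big(\int x^jd(\pi_1-\pi_0)\Big)^2.
$$
For even $p$, only $j\ge p$ contributes, and $\chi^2_k\le C\gamma^2x_k^{2p}$. For other $p$, if $80\gamma^2\le e^{-2p-1}$,
$$
\chi_k^2\le8\sum_{j>\lceil L_k\rceil}\frac{(80\gamma^2L_k)^j}{j!}\le8(80\gamma^2)^{L_k+1}e^{L_k}\le640\gamma^2x_k^{2p}.
$$
In both cases $\chi_k^2\le C\gamma^2\Phi(x_k)$. By independence, the total divergence is at most $\exp(C\gamma^2(R_0+1))-1$. Fix $\gamma$ so that the total variation distance is at most $1/10$. The two error probabilities of any test then sum to at least $9/10$.

Suppose that $\mathrm P_\theta(|T-\mathcal N(\theta)|\ge b)<1/4$ for all $\theta$. By (8), comparing $T$ with $y$ gives a test with each error probability below $1/4+1/10+1/10=9/20$. This is a contradiction. □

**Theorem 1.** *For every envelope $S$, every $n\ge1$ and every estimator $T$, there is $(F,G)\in\mathcal Z(S)$ such that*
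$$
\mathrm P\big(|T-d(F,G)|\ge c\,\rho_n(S)\big)\ge1/4.
$$
*The law $G$ can be chosen to depend only on $S$, $r$ and $p$.*

**Proof.** Round $S(2^k)$ down to a power of two, denoted $S_k$, with $S_k=0$ if $S(2^k)=0$. Put $q_k:=\frac12S_k1_{\{S_{k+1}<S_k\}}$. This sequence is lacunary. Since $S$ vanishes at infinity,
$$
\sum_{l\ge k}q_l\le S(2^k)\le4\max_{l\ge k}q_l. \tag{9}
$$
Take $Q=\delta_0$ in (6). Then $1-F_\theta(t)\le\sum_{2^k>t}q_k\le S(t)$, so $(F_\theta,F_0)\in\mathcal Z(S)$.

As $s\ge\eta$, (9) gives $\alpha_n(2^k)\le4a_k^\sharp$ and $\beta_n(2^k)\le4(a')_k^\sharp$. By Lemma 1, $\rho_n(S)\le C(|a|_\Phi+|a'|_p)$. Now use (7) and Proposition 1, regarding the sample from $G=F_0$ as randomization. □

### 3.2. The upper bound

Half of the data is used to choose a smoothing parameter at each scale. Let $m:=\lfloor n/2\rfloor$. Let $\hat V$ be the empirical survival function of $X_i\vee Y_i$, $i\le m$, and let $Z$ be the maximum of these variables. If $Z=0$, put $\hat d_n:=0$. Otherwise, let $\kappa$ be the largest integer with $2^\kappa<Z$, and define
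$$
\hat a_k:=2^{ks}\sqrt{\hat V(2^k)/m},\qquad b:=\hat a^\sharp,\qquad\lambda:=|b|_\Phi.
$$
For $k\le\kappa$, with $f$ as in Lemma 4, put
$$
\tau_k:=\frac{2^{\kappa s-\eta(\kappa-k)}}m,\qquad h_k:=\frac{Ab_k}{\sqrt{\ell(b_k/\lambda)}}+\tau_k,\qquad f_k(x):=h_k^pf(x/h_k).
$$
The constant $A=A(r,p)$ is fixed after (11).

Draw independent Poisson variables $N,N'$ with mean $m/2$. If either exceeds $m$, put $\hat d_n:=0$. Otherwise, regard $X_{m+1},\dots,X_{m+N}$ and $Y_{m+1},\dots,Y_{m+N'}$ as one point configuration on two copies of $[0,\infty)$. For $t\in I_k$, let
$$
z_t(x):=\pm\frac2m\,2^{k/p}\varphi_t(x\wedge Z),
$$
with the plus sign on the copy containing the $Y_i$. The estimator is
$$
\hat d_n:=(W_+)^{1/p},\qquad W:=\sum_{k\le\kappa}2^{-k}\int_{I_k}U(f_k,z_t)\,dt.
$$

**Theorem 2.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $n\ge20/\delta$, all envelopes $S$ and all $F,G\in\mathcal M(S)$,*
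$$
\mathrm P\big(|\hat d_n-d(F,G)|>C_\delta\,\rho_n(S)\big)\le\delta.
$$

**Proof.** Since $\mathrm P(N\vee N'>m)\le4/m\le\delta/2$, we may extend the samples and analyze $W$ for an unrestricted Poisson process. The survival function $V$ of $X\vee Y$ satisfies $(1-F)\vee(1-G)\le V\le2S$. Put $M=36/\delta$. We condition on the first $m$ pairs and assume the event of Lemma 2, which fails with probability at most $\delta/4$.

*Step 1: truncation.* Put $H(t):=\mathrm E\varphi_t(Y\wedge Z)-\mathrm E\varphi_t(X\wedge Z)$ and $D:=\|H\|_p$. For $t\ge Z$, both $1-F(t)$ and $1-G(t)$ are at most $S(t)\wedge(M/m)$. By (5),
$$
|d(F,G)-D|\le CM|\beta_n|_p.
$$
This settles the case $Z=0$. Otherwise, $\hat a_k=2^{ks}\omega_m(\hat V(2^k))\le CM\alpha_n(2^k)$, so Lemma 1 gives $\lambda\le CM|\alpha_n|_\Phi$. It remains to show that $|\hat d_n-D|\le C_\delta\lambda$ with conditional probability at least $1-\delta/4$.

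*Step 2: bias.* Since $\hat V(2^\kappa)\ge1/m$, we have $\tau_k\le b_k\le C\lambda$, and hence $h_k\le Cb_k$. From $\sum\Phi(b_k/\lambda)\le1$ and the geometric decay of $\tau_k$,
$$
\sum_{k\le\kappa}b_k^{2p}\le C\lambda^{2p},\qquad\text{and}\qquad\sum_{k\le\kappa}h_k^p\le C\lambda^p\quad\text{if }p\notin2\mathbb N. \tag{10}
$$
For the fixed pilot sample, $\|z_t\|_\infty/h_k$ is bounded over $k\le\kappa$ and $t\in I_k$. Hence $|U(f_k,z_t)|\le Ch_k^pB^{N+N'}$ for some finite $B$. As $h_k$ decays geometrically when $k\to-\infty$, the series for $W$ converges and the interchanges below are justified.

For $t\in I_k$, the integral of $z_t$ against the intensity $\Lambda$ is $\theta(t):=2^{k/p}H(t)$. Put $D_k^p:=2^{-k}\int_{I_k}|\theta|^p$, so that $\sum_{k\le\kappa}D_k^p=D^p$. By Lemma 5, $\mathrm EW=D^p$ for even $p$. For other $p$, Lemmas 4 and 5 and (10) give $|\mathrm EW-D^p|\le C\lambda^p$.

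*Step 3: dependence between scales.* Put $w_k^2:=b_k^2+M\tau_k^2$. Then $w_i\le2^{\eta(i-k)}w_k$ for $k\le i\le\kappa$. Let $t\in I_k$ and $u\in I_l$, with $k\le l\le\kappa$. We use $\varphi_t(x)\varphi_u(x)\le Cx^{2r}1_{\{x>2^l\}}$, Lemma 2 and $2^{is}/m\le\tau_i$ to get
$$
\begin{aligned}
0\le\int z_tz_u\,d\Lambda&\le\frac Cm\,2^{(k+l)/p}\sum_{i=l}^\kappa2^{2ri}V(2^i)\\
&\le C\sum_{i=l}^\kappa2^{-2\eta(2i-k-l)}w_i^2\le C_0\,2^{-\eta(l-k)}w_kw_l.
\end{aligned} \tag{11}
$$
The constant $C_0$ depends on neither $M$ nor $A$. We choose $A:=\sqrt{C_0}$.

*Step 4: variance.* Let $g_{j,k}:=2^{-k}\int_{I_k}|f_k^{(j)}(\theta(t))|\,dt$. The matrix $(2^{-\eta|k-l|})$ is bounded on $\ell^2$, so Lemma 5 and (11) yield
$$
\operatorname{Var}W\le C\sum_{j\ge1}\sum_{k\le\kappa}\frac{(C_0w_k^2)^j}{j!}\,g_{j,k}^2. \tag{12}
$$
By Lemma 4 and Jensen's inequality,
$$
g_{j,k}\le CD_k^{p-j}1_{\{j\le p\}}+Ch_k^{p-j}1_{\{p\notin2\mathbb N\}},
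$$
where $D_k^0=1$. For $1\le j\le p$, Hölder's inequality and (10) give
$$
\sum_kw_k^{2j}D_k^{2(p-j)}\le C_M\lambda^{2j}D^{2(p-j)}\le C_M(\lambda^p+\lambda D^{p-1})^2.
$$
The choice of $h_k$ ensures that $C_0w_k^2/h_k^2\le\ell(b_k/\lambda)+C_0M$. Thus, for $p\notin2\mathbb N$, the remaining contribution to (12) is at most
$$
C\sum_kh_k^{2p}e^{C_0w_k^2/h_k^2}\le C_M\sum_kh_k^{2p}\Big(e+\frac\lambda{b_k}\Big)\le C_M\lambda^p\sum_kh_k^p\le C_M\lambda^{2p}.
$$

We have proved that $\mathrm E(W-D^p)^2\le C_M(\lambda^p+\lambda D^{p-1})^2$. To finish, apply Markov's inequality, together with $|\hat d_n-D|\le|W-D^p|^{1/p}$ if $D\le\lambda$, and $|\hat d_n-D|\le|W-D^p|/D^{p-1}$ if $D>\lambda$. □

**Remark 1.** The randomization can be removed by taking a median of $\hat d_n$ over $(N,N')$, given the data. This at most doubles the failure probability.

## 4. The plug-in estimator

**Proposition 2.** *Let $S$ be an envelope, $n\ge1$ and $E_n:=|d(\mathbb F_n,\mathbb G_n)-d(F,G)|$.*

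(i) *For $\delta\in(0,1)$ and all $F,G\in\mathcal M(S)$, $\mathrm P(E_n>C_\delta\sigma_n(S))\le\delta$.*

(ii) *For some $(F,G)\in\mathcal Z(S)$, $\mathrm P(E_n\ge c\,\sigma_n(S))\ge c$.*

**Proof.** By (5), part (i) reduces to bounding $\|t^r(\mathbb F_n-F)\|_p$. Where $S>1/n$, we have $\mathrm E|\mathbb F_n-F|^p\le C(S/n)^{p/2}$, by Jensen's inequality for $p\le2$ and Rosenthal's for $p>2$. Markov's inequality controls this part of the integral. Where $S\le1/n$, use $|\mathbb F_n-F|\le MS$, which holds on the event of Lemma 2.

For (ii), take $q$ and $a$ as in the proof of Theorem 1, and let $J:=\{k:nq_k\ge1\}$. By (9) and Lemma 1,
$$
\sigma_n(S)\le C|a|_p\le C\rho_n(S)+C\Big(\sum_{k\in J}a_k^p\Big)^{1/p}.
$$
Theorem 1 accounts for the first term. For the second, let $F=G$ put mass $q_k/2$ at $2^k$ for $k\in J$, and the rest at zero.

The functions $\Delta_i(t):=\varphi_t(Y_i)-\varphi_t(X_i)$ are symmetric and independent. So $nE_n$ has the law of $\|\sum\varepsilon_i\Delta_i\|_p$, with independent random signs $\varepsilon_i$. Given the data, the Khintchine and Minkowski inequalities show that the mean and the $L^2$ norm of $\|\sum\varepsilon_i\Delta_i\|_p^p$ are both of order $\Xi:=\int(\sum_i\Delta_i^2)^{p/2}dt$. By the Paley–Zygmund inequality, this variable is at least $c\,\Xi$ with conditional probability at least $c$.

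The binomial count $B_k:=\#\{i:X_i=0,\,Y_i=2^k\}$ has mean at least $nq_k/4\ge1/4$. Hence $\mathrm P(B_k\ge nq_k/8)\ge c$. Integration over the intervals $I_{k-2}$ gives
$$
\Xi\ge c\sum_{k\in J}2^{ksp}B_k^{p/2}\ge c\,n^p\sum_{k\in J}a_k^p\,1_{\{B_k\ge nq_k/8\}}.
$$
The last sum is bounded by $\sum_Ja_k^p$, and its mean is at least a fixed fraction of that bound. It is therefore at least $c\sum_Ja_k^p$ with probability at least $c$. □

The ratio $\sigma_n/\rho_n$ thus measures how much can be gained by changing the estimator.

**Theorem 3.** *For $n\ge16$, with the supremum taken over all envelopes,*
$$
\sup_S\frac{\sigma_n(S)}{\rho_n(S)}\asymp g_n:=\begin{cases}(\log n)^{1/(2p)},&p\in2\mathbb N,\\ \sqrt{\log\log n},&p\notin2\mathbb N.\end{cases}
$$
*For the Pareto envelope $S(t)=1\wedge t^{-2s}$,*
$$
\sigma_n(S)\asymp\frac{(\log n)^{1/p}}{\sqrt n},\qquad\rho_n(S)\asymp\frac{(\log n)^{1/p}}{g_n\sqrt n}.
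$$

**Proof.** Put $x:=\alpha_n/\rho_n(S)$. Then $\int\Phi(x)\,dt/t\le1$ and $\int_{\{S\le1/n\}}x^p\,dt/t\le1$.

Split $\{S>1/n\}$ into at most $C\log n$ sets on which $S$ varies by at most a factor of 2. On each of them $x(t)$ is comparable to a multiple of $t^s$, so the integral of $x^p1_{\{x\le\varepsilon\}}$ against $dt/t$ is at most $C\varepsilon^p$. Where $x>\varepsilon$, we have $x^p\le\Phi(x)\varepsilon^p/\Phi(\varepsilon)$. Hence
$$
(\sigma_n/\rho_n)^p\le1+C\varepsilon^p\log n+\varepsilon^p/\Phi(\varepsilon).
$$
Take $\varepsilon=(\log n)^{-1/(2p)}$ for even $p$, and $\varepsilon=(\log n)^{-1/p}$ otherwise. This gives the upper bound.

For the Pareto envelope, put $t_n:=n^{1/(2s)}$. Then $\sqrt n\,\alpha_n(t)=t^s\wedge1\wedge(t_n/t)^s$, which gives $\sigma_n$. It also gives
$$
\int\Phi(y\sqrt n\,\alpha_n)\,\frac{dt}t\asymp\Phi(y)\log n,\qquad y>0.
$$
The solution of $\Phi(y)\log n=1$ has order $g_n(\log n)^{-1/p}$, and $|\beta_n|_p\asymp n^{-1/2}$. The formula for $\rho_n$ follows. □

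## 5. An application to root-$n$ estimation of Zolotarev metrics

A sequence of estimators $T_n$ is *uniformly $\sqrt n$-consistent* on a set of pairs if
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{(F,G)}\mathrm P\big(\sqrt n\,|T_n-d(F,G)|>M\big)=0.
$$
For a set consisting of one pair, we speak of $\sqrt n$-consistency at that pair.

**Theorem 4.** *For every envelope $S$, the following are equivalent.*

(a) *Condition (2) holds.*

(b) *The estimators $\hat d_n$ are uniformly $\sqrt n$-consistent on $\mathcal M(S)^2$.*

(c) *Some sequence of estimators is uniformly $\sqrt n$-consistent on $\mathcal Z(S)$.*

*If $p=1$, they are also equivalent to:*

(d) *Some sequence of estimators is $\sqrt n$-consistent at every pair in $\mathcal Z(S)$.*

*The plug-in estimator is uniformly $\sqrt n$-consistent, on either set of pairs, if and only if (1) holds.*

**Proof.** As $n\to\infty$, $\sqrt n\,\alpha_n$ increases to $\alpha(t):=t^s\sqrt{S(t)}$. By monotone convergence,
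$$
\sqrt n\,|\alpha_n|_\Phi\uparrow|\alpha|_\Phi,\qquad\sqrt n\,\sigma_n(S)\uparrow|\alpha|_p.
$$
The last assertion now follows from Proposition 2, and (c)⇒(a) follows from Theorem 1.

Assume (a). By Lemma 1(ii), $B:=\sup\alpha$ is finite. Then $\beta_n(t)\le(t^s/n)\wedge(B^2t^{-s})$, so $|\beta_n|_p\le CB/\sqrt n$. Hence $\sqrt n\,\rho_n(S)$ is bounded, and Theorem 2 gives (b). Clearly (b)⇒(c)⇒(d).

Finally, let $p=1$ and let $T_n$ satisfy (d). Take the family $F_\theta$ from the proof of Theorem 1, and give $[-1,1]^{\mathbb Z}$ the product topology. The map $\theta\mapsto F_\theta$ is continuous in total variation, and $\mathcal N$ is continuous because $\sum2^{ks}q_k<\infty$. By Fatou's lemma, the sets
$$
\Theta_M:=\Big\{\theta:\mathrm P_\theta\big(\sqrt n\,|T_n-d(F_\theta,F_0)|>M\big)\le\tfrac18\text{ for all }n\ge M\Big\},\qquad M\in\mathbb N,
$$
are closed. By (d), they cover the cube. Baire's theorem shows that some $\Theta_M$ contains a set of the form $\{\theta:\theta_k=\theta_k^0\text{ for }|k|\le k_0\}$.

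The corresponding subfamily again has the form (6), with $\tilde q_k:=q_k1_{\{|k|>k_0\}}$ and with the fixed components absorbed into $Q$. Since $p=1$, the fixed coordinates only add a known constant to the distance (7). Proposition 1 therefore forces
$$
\sup_{n\ge M}\sqrt n\,|(2^{ks}\omega_n(\tilde q_k))|_\Phi<\infty.
$$
Let $n\to\infty$ and restore the finitely many missing terms. We obtain $|(2^{ks}\sqrt{q_k})|_\Phi<\infty$. By (9) and Lemma 1, $|\alpha|_\Phi<\infty$, which is (a). □

**Remark 2.** Since (2) implies that $\alpha$ is bounded, for even $p$ it is equivalent to $\int t^{2ps}S^p\,dt/t<\infty$. Thus $\mathcal L^{2s,pr+1}$ is replaced by $\mathcal L^{2s,2(pr+1)}$. For $p=2$, the moment condition $\mathcal L^{2r+1}$ of [3] becomes $\mathcal L^{2r+1,4r+2}$.

**Remark 3.** Suppose that $S(t)=t^{-2s}(\log t)^{-a}(\log\log t)^{-b}$ for large $t$. Uniform $\sqrt n$-consistency holds exactly in the following cases.

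| Estimator | Condition |
|---|---|
| Plug-in | $a>2/p$, or $a=2/p$ and $b>2/p$ |
| Optimal, $p\notin2\mathbb N$ | $a>2/p$, or $a=2/p$ and $b>2/p-1$ |
| Optimal, $p\in2\mathbb N$ | $a>1/p$, or $a=1/p$ and $b>1/p$ |

If $p\notin2\mathbb N$ and $q>pr+1$, the choice $2s/q<a<2/p$ gives an envelope in $\mathcal L^{2s,q}$ on which no estimator is uniformly $\sqrt n$-consistent.

For the classical metric $\zeta_2$, that is, $r=p=1$, take $S(t)=t^{-4}(\log t)^{-2}$ for large $t$. Fourth moments are then bounded on $\mathcal M(S)$. Nevertheless, every sequence of estimators fails to be $\sqrt n$-consistent at some fixed pair with equal means.

## 6. Concluding remarks

*The source of the logarithms.* At the Pareto envelope, about $\log n$ dyadic scales carry equal noise, and (7) turns them into the coordinates of an $\ell^p$ norm. For non-even $p$, approximation gains the square root of the logarithm of the dimension, as in the Gaussian problems of [2, 6]. This explains the factor $\sqrt{\log\log n}$.

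*Scope.* The upper bounds are in probability, and we have not derived a limit law for $\hat d_n$. The equivalence with (d) is claimed only for $p=1$, since its proof uses the additivity of the distance across scales. The case $p=\infty$ is not treated here.
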